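# STEEP SEQUENCES: A FINITE-LENGTH THEOREM FOR FULL-BATCH ADAPTIVE METHODS ON CONVEX LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The ADA+ framework divides the learning rate by a freely chosen function $\Phi$ of past gradients. Existing proofs that the iterates of such a method converge need an almost monotone preconditioner, or a Kurdyka–Łojasiewicz inequality, which convex losses need not satisfy. We show that in finite dimension neither is necessary. Consider a smooth convex loss that has a minimizer, with exact gradients and non-increasing, non-summable learning rates below an explicit threshold. We prove that projected momentum descent has finite length and converges to a minimizer for *every* sequence of preconditioners with eigenvalues in a fixed positive range. This covers every locally bounded $\Phi$ with a positive offset, with or without the AMSGRAD maximum. The proof rests on a geometric theorem about nested convex sets. That theorem also extends two standard finite-length theorems for descent methods from Łojasiewicz functions to convex functions with a minimizer. Finally, the worst-case ratio of path length to initial distance is triply exponential, $\exp\exp\exp(\Theta(d))$. The lower bound uses an oscillating, instance-dependent $\Phi$ that is arbitrarily close to a constant.

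## 1 INTRODUCTION

Adaptive optimizers differ mainly in the function that turns gradient statistics into step sizes. It is constant for SGD with momentum, linear for ADAM (Kingma & Ba, 2015), and a fractional power for PADAM (Chen & Gu, 2018). The ADA+ paper (Anonymous, n.d.) treats this function $\Phi$ as a design variable and proposes a square root with an offset. It asks about other choices of $\Phi$ and of the moment exponent $p$.

Its appendix suggests that positive definiteness of the preconditioner is all that its derivation needs. The telescoping step of the proof, however, also needs monotonicity, which is supplied by the maximum of AMSGRAD (Reddi et al., 2018). The paper's own translation experiments switch that maximum off.

For online losses, positive definiteness is not enough (Reddi et al., 2018). For a single convex loss the question is more basic: do the iterates converge if the preconditioner is merely bounded above and below? The loss may decrease while the distance to a minimizer grows, so even boundedness of the iterates is unclear. Convexity is also a weak safeguard. Exact line search, exact block minimization and mirror descent can all have non-convergent iterates on smooth convex problems (Bolte & Pauwels, 2022).

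In this work we answer the question positively, for exact gradients and sufficiently small steps in finite dimension. We isolate one property of a sequence, which we call *steepness*: each point is separated from the convex hull of a minimizer and all later points by a fixed fraction of its next step. We prove that every steep sequence has finite length. Convergence of the ADA+ framework follows, as does convergence of several classical methods. A matching construction shows that the dependence on the dimension is triply exponential.

## 2 PRELIMINARIES AND MOTIVATIONS

### 2.1 NOTATIONS

Norms are Euclidean unless marked otherwise, and $\odot$ is the entrywise product. For a subspace $V$, the orthogonal projection onto $V$ is $\pi_V$. We write $\operatorname{vol}_j$ for $j$-dimensional volume, with $\operatorname{vol}_0$ of a point equal to $1$. For a closed convex set $\mathcal X$ and a positive definite matrix $Q$, let
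$$\Pi_{\mathcal X,Q}(y)=\arg\min_{x\in\mathcal X}\|Q^{1/2}(x-y)\|.$$
A function is $L$-smooth if its gradient is $L$-Lipschitz. The *length* of a sequence is $\sum_k\|x_{k+1}-x_k\|$, so finite length implies convergence. We abbreviate $\exp_3(x)=\exp\exp\exp(x)$.

### 2.2 MOTIVATIONS

Results on convergence of iterates can be sorted by what they assume about the metric and the loss.

- Type I **Fixed metric, convex loss.** Gradient flow and small-step gradient descent are self-contracted: they never move away from any of their own future points. Bounded self-contracted curves have finite length (Manselli & Pucci, 1991; Daniilidis et al., 2015), in any norm (Stepanov & Teplitskaya, 2017). For gradient descent the length is at most $e^{O(d\log d)}$ times the initial distance (Gupta et al., 2021). Daniilidis et al. (2019) prove finite length under a relaxation of self-contractedness with a defect smaller than $1/d$.

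- Type II **Almost monotone metric, convex loss.** Variable-metric Fejér arguments apply when the metric is monotone up to summable errors (Combettes & Vũ, 2013). Convergence of the iterates of ADAGRAD, whose metric is monotone, is proved by Traoré & Pauwels (2021) and, under generalized smoothness, by Besançon & Le (2026).

- Type III **Arbitrary metric, Łojasiewicz loss.** Bounded descent sequences have finite length under a Kurdyka–Łojasiewicz (KL) inequality (Absil et al., 2005; Attouch et al., 2013). Barakat & Bianchi (2020) apply the KL approach to adaptive momentum methods. Smooth convex functions can violate every KL inequality, already in the plane (Bolte et al., 2010).

- Type IV **Arbitrary metric, convex loss.** This is the situation created by a free choice of $\Phi$. To our knowledge, no general theorem on convergence of the iterates was available for it.

## 3 THE FRAMEWORK AND METHOD

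### 3.1 GENERIC FRAMEWORK: STEEP SEQUENCES

**Definition 1.** Let $c\in(0,1]$. A finite or infinite sequence $x_0,x_1,\dots$ in $\mathbb R^d$ is *$c$-steep with anchor $z$* if every step satisfies
$$\operatorname{dist}\big(x_k,\ \operatorname{conv}\{z,x_{k+1},x_{k+2},\dots\}\big)\ \ge\ c\,\|x_{k+1}-x_k\|. \tag{3.1}$$

Descent on a convex function $F$ produces such separation. If $w\in\partial F(x)$, the subgradient inequality gives
$$\|w\|\cdot\operatorname{dist}\big(x,\{F\le F(x')\}\big)\ \ge\ F(x)-F(x'). \tag{3.2}$$
When $x'$ is the next point of a descent sequence, the sublevel set in (3.2) contains all later points and all minimizers.

### 3.2 SPECIFIC FORM FOR ADAPTIVE METHODS

Let $f:\mathbb R^d\to\mathbb R$ be convex and $L$-smooth. Let $\mathcal X$ be closed and convex, possibly unbounded. We assume that the set $\mathcal X^*$ of minimizers of $f$ over $\mathcal X$ is nonempty, and we write $f^*$ for the minimum.

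---
**Algorithm 1** PRECONDITIONED MOMENTUM WITH EXACT GRADIENTS

---
**Input:** $\theta_1\in\mathcal X$; learning rates $\alpha_1\ge\alpha_2\ge\dots>0$; momentum parameters $0\le\beta_{1t}\le\beta_1<1$.

1: Set $m_0=0$
2: **for** $t=1,2,\dots$ **do**
3: $\quad g_t=\nabla f(\theta_t)$
4: $\quad m_t=\beta_{1t}m_{t-1}+(1-\beta_{1t})g_t$
5: $\quad$ Choose a symmetric positive definite matrix $Q_t$, by any rule
6: $\quad\theta_{t+1}=\Pi_{\mathcal X,Q_t}(\theta_t-\alpha_tQ_t^{-1}m_t)$
7: **end for**

---

The ADA+ framework is the rule
$$v_t=\beta_2v_{t-1}+(1-\beta_2)|g_t|^p,\qquad Q_t=\operatorname{diag}\Phi\big(\hat v_t^{1/p}\big), \tag{3.3}$$
where $v_0=\hat v_0=0$, $p>0$ and $\beta_2\in[0,1)$. With the maximum, $\hat v_t=\max(\hat v_{t-1},v_t)$. Without it, $\hat v_t=v_t$. The projection uses the metric $Q_t$, as in the analysis of the ADA+ paper. ADAPLUS is the case $p=1$, $\Phi(s)=\sqrt{s+\Delta}$.

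## 4 CONVERGENCE ANALYSIS

The central result involves no loss function. Define
$$A=A(d,c)=(24/c)^{8^d},\qquad \Lambda(d,c)=2A\,(4/c)^{(5A)^d}. \tag{4.1}$$
For fixed $c$ we have $\Lambda(d,c)\le\exp_3(O(d))$.

**Theorem 1.** *Every $c$-steep sequence in $\mathbb R^d$ with anchor $z$ satisfies*
$$\sum_k\|x_{k+1}-x_k\|\ \le\ A(d,c)\,\sup_k\|x_k-z\|\ \le\ \Lambda(d,c)\,\|x_0-z\|. \tag{4.2}$$

The constant $c$ may be arbitrarily small, and boundedness is a conclusion rather than a hypothesis. For Algorithm 1 we obtain the following.

**Theorem 2.** *In the setting of Section 3.2, suppose that $qI\preceq Q_t\preceq\kappa qI$ for all $t$, where $q>0$, and that*
$$\frac{\alpha_1L}{q}\ \le\ \eta\ <\ \frac{2(1-\beta_1)}{1+\beta_1}. \tag{4.3}$$
*Then, with $C$ depending only on $\beta_1,\eta,\kappa$,*
$$\sum_{t\ge1}\|\theta_{t+1}-\theta_t\|\ \le\ \exp_3(Cd)\,\Big(\operatorname{dist}(\theta_1,\mathcal X^*)+\frac{\|g_1\|}{L}\Big). \tag{4.4}$$
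*If also $\sum_t\alpha_t=\infty$, then $\theta_t$ converges to a point of $\mathcal X^*$ and $f(\theta_{T+1})-f^*=o\big(1/\sum_{t\le T}\alpha_t\big)$.*

Nothing links $Q_{t+1}$ to $Q_t$. Without momentum, (4.3) is the usual step-size limit of gradient descent. When $\mathcal X=\mathbb R^d$, the term $\|g_1\|/L$ is at most $\operatorname{dist}(\theta_1,\mathcal X^*)$.

We draw three corollaries. All proofs are in Appendix A.

**Corollary 1.** *In the setting of Section 3.2, use rule (3.3) with any $p$ and $\beta_2$, with or without the maximum. Let $\Phi$ be bounded on bounded sets, with $\Phi\ge q>0$. Suppose that $\sum_t\alpha_t=\infty$ and*
$$\lim_t\alpha_t<\frac{2q(1-\beta_1)}{L(1+\beta_1)}.$$
*Then the iterates have finite length and converge to a minimizer. In particular this holds for $\alpha_t=\alpha/\sqrt t$ with any $\alpha>0$, and then $\sum_{t\le T}(f(\theta_t)-f^*)=o(\sqrt T)$.*

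Here $\Phi$ need not be concave, monotone or continuous, and no relation between $\beta_1$ and $\beta_2$ is required. For ADAPLUS one takes $q=\sqrt\Delta$.

The next corollary replaces the Łojasiewicz hypotheses of Absil et al. (2005) and Attouch et al. (2013) by convexity.

**Corollary 2.** *Let $F:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and convex, with a minimizer. Let $a,b>0$.*

*(a) Suppose $F$ is finite and differentiable, $x_{k+1}=x_k$ whenever $\nabla F(x_k)=0$, and for all $k$*
$$F(x_k)-F(x_{k+1})\ge a\,\|\nabla F(x_k)\|\,\|x_{k+1}-x_k\|.$$
*Then $(x_k)$ has finite length.*

*(b) Suppose that for all $k$ there is $w_{k+1}\in\partial F(x_{k+1})$ with*
$$F(x_{k+1})+a\|x_{k+1}-x_k\|^2\le F(x_k),\qquad \|w_{k+1}\|\le b\,\|x_{k+1}-x_k\|.$$
*Then $(x_k)$ has finite length and converges to a minimizer.*

Part (b) covers steepest descent in any norm with step $1/L$, where $L$ is the smoothness constant in that norm. Examples are greedy coordinate descent, scaled sign descent and spectral descent. It also covers cyclic block proximal gradient descent with constant steps below $1/L$, applied to an $L$-smooth convex function plus a block-separable convex term. For that method the two inequalities are verified by Bolte et al. (2014).

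For the memoryless form of the framework, a line search can replace the offset.

**Corollary 3.** *Let $f$ be convex and differentiable on $\mathbb R^d$, with a minimizer. Let $\Phi$ be positive and concave on $(0,\infty)$. Put $\psi(g)_i=g_i/\Phi(|g_i|)$, with $\psi(g)_i=0$ if $g_i=0$. Fix $\sigma\in(0,1)$ and let $\theta_{t+1}=\theta_t-\alpha_t\psi(g_t)$, where $g_t=\nabla f(\theta_t)$ and $\alpha_t$ is the largest of $1,\frac12,\frac14,\dots$ for which*
$$f(\theta_{t+1})\le f(\theta_t)-\sigma\alpha_t\langle g_t,\psi(g_t)\rangle.$$
*Then the iterates have finite length and converge to a minimizer.*

## 5 WORST-CASE INSTANCES

Gradient descent with a small step never moves away from a minimizer. One might expect a nearly constant $\Phi$ to behave almost as well. In the worst case it does not, and the three exponentials in (4.4) are all needed.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Let $\zeta\in(0,1)$, $\eta>0$, $p>0$, $\beta_2\in[0,1)$ and $d\ge d_0(\zeta)$. Then there exist*

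- *a convex $L$-smooth function $f$ on $\mathcal X=\mathbb R^d$ with a minimizer,*
- *a smooth function $\Phi$ with values in $[1-\zeta,1+\zeta]$,*
- *a constant learning rate $\alpha\le\eta/L$ and a point $\theta_1\notin\mathcal X^*$,*

*such that Algorithm 1 with rule (3.3), without momentum and without the maximum, satisfies*
$$\sup_t\|\theta_t-\theta_1\|\ \ge\ \exp_3(c_0d)\,\operatorname{dist}(\theta_1,\mathcal X^*). \tag{5.1}$$

The construction explains the three exponentials. A planar spiral of steepness about $1/\lambda$ can increase its distance from the anchor by a factor of about $e^{\lambda}$. Winding a thin helix around a curve costs two dimensions and raises its steepness from $c$ to about $\sqrt c$. After $k$ windings, a spiral with $\lambda=2^{2^k}$ has constant steepness.

## 6 FUTURE WORK

Two restrictions of our results lead to natural questions.

1. **A fixed function $\Phi$.** The function in Theorem 3 oscillates and depends on the instance. We do not know the worst-case length for a fixed power $\Phi$ in Corollary 3.
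2. **Stochastic gradients.** Our proofs need nested convex sets, which gradient noise destroys. We make no claim about mini-batch training.

## 7 CONCLUSION

For exact gradients on finite-dimensional convex problems with a minimizer, the results are as follows.

- **A geometric finite-length theorem.** Steep sequences are bounded and have finite length. Convexity can therefore replace the KL inequality in the two descent theorems of Corollary 2.
- **Convergence for every locally bounded $\Phi$ with an offset.** On smooth losses, under the learning-rate conditions of Corollary 1, neither the AMSGRAD maximum nor any shape condition on $\Phi$ is needed.
- **The worst-case cost of that freedom.** The ratio of length to initial distance is $\exp_3(\Theta(d))$, even when $\Phi$ is confined to an arbitrarily narrow band around a constant.

## REFERENCES

P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 2005.

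Anonymous. ADA+: A generic framework with more adaptive explicit adjustment for learning rate. Manuscript, n.d.

H. Attouch, J. Bolte, B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.*, 2013.

A. Barakat, P. Bianchi. Convergence rates of a momentum algorithm with bounded adaptive step size for nonconvex optimization. *ACML*, 2020.

M. Besançon, T. Q. Le. On the iterate convergence of AdaGrad for generalized smooth convex optimization. arXiv:2608.00482, 2026.

J. Bolte, A. Daniilidis, O. Ley, L. Mazet. Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. *Trans. Amer. Math. Soc.*, 2010.

J. Bolte, E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Math. Program.*, 2022.

J. Bolte, S. Sabach, M. Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Math. Program.*, 2014.

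J. Chen, Q. Gu. Closing the generalization gap of adaptive gradient methods in training deep neural networks. arXiv:1806.06763, 2018.

P. L. Combettes, B. C. Vũ. Variable metric quasi-Fejér monotonicity. *Nonlinear Anal.*, 2013.

A. Daniilidis, G. David, E. Durand-Cartagena, A. Lemenant. Rectifiability of self-contracted curves in the Euclidean space and applications. *J. Geom. Anal.*, 2015.

A. Daniilidis, R. Deville, E. Durand-Cartagena. Metric and geometric relaxations of self-contracted curves. *J. Optim. Theory Appl.*, 2019.

C. Gupta, S. Balakrishnan, A. Ramdas. Path length bounds for gradient descent and flow. *JMLR*, 2021.

D. Kingma, J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.

P. Manselli, C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. *Geom. Dedicata*, 1991.

P. Ochs, Y. Chen, T. Brox, T. Pock. iPiano: Inertial proximal algorithm for nonconvex optimization. *SIAM J. Imaging Sci.*, 2014.

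S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.

E. Stepanov, Y. Teplitskaya. Self-contracted curves have finite length. *J. London Math. Soc.*, 2017.

A. Taylor, J. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 2017.

C. Traoré, E. Pauwels. Sequential convergence of AdaGrad algorithm for smooth convex optimization. *Oper. Res. Lett.*, 2021.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A PROOFS OF THE MAIN RESULTS

### A.1 PROOF OF THEOREM 1

*Proof.* Steepness is preserved when we truncate the sequence or delete consecutive repetitions. We may therefore assume that the sequence is $x_0,\dots,x_N$ with $N\ge1$, that $\ell_k=\|x_{k+1}-x_k\|>0$, and that $z=0$. Put $K_k=\operatorname{conv}\{0,x_k,\dots,x_N\}$. Lemma 1 in Appendix B gives, for all $s<e\le N$,
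$$\sum_{k=s}^{e-1}\ell_k\ \le\ A\max_{s\le k<e}\operatorname{dist}(x_k,K_e). \tag{A.1}$$
Since $0\in K_N$, this proves the first inequality of (4.2).

By (3.1) we have $\ell_k\le\|x_k\|/c$, and in particular $x_0\ne0$. Put $t_0=0$ and $R_i=\|x_{t_i}\|$. Let $t_{i+1}$ be the first index after $t_i$ at which the norm is at least $2R_i$. Suppose this defines $t_0,\dots,t_M$. The bound on a single step gives
$$R_{i+1}\le2R_i(1+1/c)\le4R_i/c.$$

For $i<M$, the path from $t_i$ to $t_{i+1}$ has length at least $R_i$. By (A.1) there is $k_i\in[t_i,t_{i+1})$ with
$$\operatorname{dist}(x_{k_i},K_{t_{i+1}})\ge R_i/A.$$
The points $y_i=x_{k_i}/R_i$ have norm less than $2$. For $j>i$, the point $R_iy_j$ lies on the segment from $0$ to $x_{k_j}$, and hence in $K_{t_{i+1}}$. Therefore $\|y_i-y_j\|\ge1/A$. Comparing volumes of balls gives $M\le(1+4A)^d\le(5A)^d$. Consequently
$$\max_k\|x_k\|\le2R_M\le2(4/c)^{(5A)^d}\|x_0\|,$$
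which is the second inequality of (4.2). $\square$

### A.2 PROOF OF THEOREM 2

*Proof.* Replacing $f,Q_t,\alpha_t$ by $f/L,\ Q_t/q,\ \alpha_tL/q$ leaves the iterates unchanged. So assume $L=q=1$ and $\alpha_t\le\eta<2$. By (4.3) we can fix $\beta\in(\beta_1,1)$ with
$$a:=1-\eta\,\frac{1+\beta}{2(1-\beta)}>0.$$
Put $\ell_t=\|\theta_{t+1}-\theta_t\|$, $r_1=\|m_1-g_1\|$ and $r_{t+1}=\beta(r_t+\ell_t)$. Since $m_{t+1}-g_{t+1}=\beta_{1,t+1}(m_t-g_{t+1})$, induction gives $\|m_t-g_t\|\le r_t$.

In the spirit of Ochs et al. (2014), we absorb the momentum into an extra variable. On $\mathbb R^{d+1}$ define the convex function
$$F(\theta,r)=f(\theta)+\frac{r^2}{2\beta}\quad(\theta\in\mathcal X),\qquad F(\theta,r)=+\infty\quad(\theta\notin\mathcal X).$$
Let $X_t=(\theta_t,r_t)$ and $z=(\theta^*,0)$, where $\theta^*$ is the minimizer nearest to $\theta_1$.

**Descent.** The optimality condition of the projection says that
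$$-m_t-Q_t(\theta_{t+1}-\theta_t)/\alpha_t \tag{A.2}$$
lies in the normal cone of $\mathcal X$ at $\theta_{t+1}$. Hence $\langle m_t,\theta_{t+1}-\theta_t\rangle\le-\ell_t^2/\alpha_t$. By smoothness,
$$f(\theta_{t+1})-f(\theta_t)\le-\Big(\frac1{\alpha_t}-\frac12\Big)\ell_t^2+r_t\ell_t.$$
Young's inequality and convexity of the square give
$$r_t\ell_t\le\frac{1-\beta}{2\beta}r_t^2+\frac{\beta}{2(1-\beta)}\ell_t^2,\qquad r_{t+1}^2\le\beta r_t^2+\frac{\beta^2}{1-\beta}\ell_t^2.$$
Combining these, the terms in $r_t^2$ cancel and
$$F(X_t)-F(X_{t+1})\ \ge\ \Big(\frac1{\alpha_t}-\frac{1+\beta}{2(1-\beta)}\Big)\ell_t^2\ \ge\ \frac{a\,\ell_t^2}{\alpha_t}. \tag{A.3}$$
The convex sets $K_t=\{F\le F(X_t)\}$ therefore decrease, and all of them contain $z$.

**Subgradients.** By (A.2), the vector
$$W_{t+1}=\big(g_{t+1}-m_t-Q_t(\theta_{t+1}-\theta_t)/\alpha_t,\ \ r_{t+1}/\beta\big)$$
belongs to $\partial F(X_{t+1})$. With $b=(\kappa+4)/\beta$, and using $\alpha_t\le2$,
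$$\|W_{t+1}\|\le2(r_t+\ell_t)+\kappa\ell_t/\alpha_t\le b\,r_{t+1}/\alpha_t. \tag{A.4}$$
We also have $\|X_{t+1}-X_t\|\le2(r_t+\ell_t)=2r_{t+1}/\beta$.

**Finite length.** Let $\rho=(1+\beta)/2$. Suppose that $t\ge2$ and $r_{t+1}>\rho r_t$. Then
$$\ell_t\ge r_{t+1}-\beta r_t\ge\frac{1-\beta}{1+\beta}\,r_{t+1},\qquad \|W_t\|\le\frac{b\,r_t}{\alpha_{t-1}}\le\frac{b\,r_{t+1}}{\rho\,\alpha_t}.$$
By (3.2) and (A.3),
$$\operatorname{dist}(X_t,K_{t+1})\ \ge\ \frac{a\rho}{b}\Big(\frac{1-\beta}{1+\beta}\Big)^2r_{t+1}.$$
Lemma 2 now applies to $(X_t)_{t\ge2}$ with the numbers $2r_t/\beta$. It gives
$$\sum_{t\ge2}r_t\le\exp_3(C'd)\,\big(\|X_2-z\|+r_2\big),\qquad C'=C'(\beta_1,\eta,\kappa).$$
We have $\ell_t\le r_{t+1}/\beta$ for all $t$. Since $m_0=0$, we also have $r_1\le\|g_1\|$, $\ell_1\le2\|g_1\|$ and $r_2\le3\|g_1\|$. This proves (4.4).

**The limit.** The numbers $\epsilon_t=F(X_{t+1})-f^*$ are nonnegative and non-increasing. By convexity, $\epsilon_t\le\|W_{t+1}\|\sup_s\|X_s-z\|$. Hence $\sum_t\alpha_t\epsilon_t<\infty$ by (A.4). If $\sum_t\alpha_t=\infty$, then $\epsilon_t\to0$, so the limit of $\theta_t$ is a minimizer. For $S<T$,
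$$\epsilon_T\sum_{t\le T}\alpha_t\le\epsilon_T\sum_{t\le S}\alpha_t+\sum_{t>S}\alpha_t\epsilon_t.$$
Letting $T\to\infty$ and then $S\to\infty$ gives the rate. $\square$

### A.3 PROOF OF COROLLARY 1

*Proof.* The learning rates satisfy (4.3) from some time onward. The proof of Theorem 2 can be started at that time, because $m_0=0$ was used only for the explicit form of (4.4).

Inequality (A.3) uses only $Q_t\succeq qI$. So $f(\theta_t)$ is bounded. Smoothness, convexity and the optimality of $\theta^*$ give
$$\|g_t-\nabla f(\theta^*)\|^2\le2L\big(f(\theta_t)-f^*\big).$$
Thus $g_t$ is bounded, and so are $\hat v_t$ and $Q_t$. The rest of the proof of Theorem 2 now applies. For $\alpha_t=\alpha/\sqrt t$ it yields $f(\theta_t)-f^*=o(t^{-1/2})$, and we sum over $t$. $\square$

### A.4 PROOF OF COROLLARY 2

*Proof.* (a) By (3.2), the sequence is $\min(a,1)$-steep, with any minimizer as anchor. Apply Theorem 1.

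(b) For $k\ge1$ put $r_k=\|x_k-x_{k-1}\|$ and $K_k=\{F\le F(x_k)\}$. If $r_{k+1}>r_k/2$, then $\|w_k\|\le2b\,r_{k+1}$, and (3.2) gives
$$\operatorname{dist}(x_k,K_{k+1})\ge\frac a{2b}\,r_{k+1}.$$
By Lemma 2, $\sum_kr_k<\infty$. For a minimizer $z$ we then have $F(x_k)-F(z)\le b\,r_k\|x_k-z\|\to0$. By lower semicontinuity the limit is a minimizer. $\square$

### A.5 PROOF OF COROLLARY 3

*Proof.* Since $\Phi$ is positive and concave, $s/\Phi(s)$ is non-decreasing. A coordinate that maximizes $|g_i|$ therefore also maximizes $|\psi(g)_i|$. Hence
$$\langle g,\psi(g)\rangle\ge\|g\|_\infty\|\psi(g)\|_\infty\ge\|g\|\,\|\psi(g)\|/d. \tag{A.5}$$
Corollary 2(a) applies with $a=\sigma/d$, so the iterates have finite length and converge to some $\bar\theta$.

Suppose $\nabla f(\bar\theta)\ne0$. The gradient of a differentiable convex function is continuous. So for large $t$, both $\|g_t\|$ and $\|\psi(g_t)\|$ lie between positive constants. By (A.5) and continuity of $\nabla f$ at $\bar\theta$, every trial step below a fixed positive value is then accepted. The step lengths stay bounded away from zero, which contradicts convergence. $\square$

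### A.6 PROOF OF THEOREM 3

We use the interpolation theorem of Taylor et al. (2017). It states that finitely many triples $(\theta_i,g_i,f_i)$ are the points, gradients and values of a convex $L$-smooth function if and only if
$$f_i-f_j-\langle g_j,\theta_i-\theta_j\rangle\ \ge\ \frac{\|g_i-g_j\|^2}{2L}\qquad\text{for all }i,j. \tag{A.6}$$

*Proof.* Let $C_0$ and $c_1$ be the constants of Lemma 4. Fix $\delta=c_1\zeta/7$ and $k=\lfloor d/(4C_0)\rfloor$. Lemma 3 gives a guided curve $(x,\nu)$ on $[0,T]$ with
$$\|\nu+\dot x\|\le2\delta,\qquad \|x(T)\|>\tfrac12\exp\big(2^{2^k}\big)\|x(0)\|. \tag{A.7}$$
Its dimension $n$ satisfies $C_0n\le d$ when $d\ge d_0(\zeta)$. Place the curve isometrically in the subspace $E\subset\mathbb R^{C_0n}\subset\mathbb R^d$ of Lemma 4. For $h$ of either sign, write
$$G(s,h)=\langle\nu(s),x(s)-x(s+h)\rangle,\qquad \omega(s)=-\langle\nu(s),\dot x(s)\rangle>0.$$

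**Values along the curve.** By Taylor's theorem there is $C_1>0$ with $G/\omega\ge h-C_1h^2$ for all admissible $s,h$. By compactness there is $\gamma>0$ such that $\langle\nu,x\rangle/\omega\ge\gamma$ everywhere and $G/\omega\ge\gamma$ whenever $h\ge1/(6C_1)$. Fix $M\ge\max(6C_1,2/\gamma)$ and put
$$\varphi(s)=e^{-Ms}/M,\qquad \mu(s)=e^{-Ms}/\omega(s).$$
Consider
$$D(s,h):=\varphi(s+h)-\varphi(s)+\mu(s)G(s,h)=e^{-Ms}\Big[\frac{e^{-Mh}-1}{M}+\frac{G(s,h)}{\omega(s)}\Big].$$
The quantity $e^{-u}-1+u$ is at least $u^2/2$ for $u\le0$, and at least $\min(u^2,u)/3$ for $u\ge0$. So the bracket is at least $C_1h^2$ when $h\le1/(6C_1)$. For larger $h$ it is at least $\gamma/2$. Hence there is $c_2>0$ with
$$D(s,h)\ge c_2h^2,\qquad \varphi(s)\ge c_2,\qquad \mu(s)\langle\nu(s),x(s)\rangle-\varphi(s)\ge c_2. \tag{A.8}$$

**Diagonal corrections.** Let $\mathcal C$ be the compact set of pairs $(w,u)\in E\times E$ with $\|u\|=1$ and $\|w-u\|\le3\delta$. On $\mathcal C$ we have $\|w\|\ge1/2$.

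The convex set $\{\pi_E(\xi\odot w):\|\xi\|_\infty\le1\}$ has support function $y\mapsto\sum_i|w_iy_i|$ on $E$. By Lemma 4 it contains the ball of radius $c_1/2$ in $E$. Since $6\delta/c_1<\zeta$, the system
$$\pi_E(\xi\odot w)=u-w,\qquad\|\xi\|_\infty<\zeta \tag{A.9}$$
has a solution at every point of $\mathcal C$. The linear map $\xi\mapsto\pi_E(\xi\odot w)$ is onto $E$, so each solution extends smoothly to nearby pairs $(w,u)$. The constraints are convex in $\xi$. A partition of unity therefore gives a Lipschitz solution $\xi(w,u)$ on all of $\mathcal C$.

**The iterates.** For small $\alpha\in(0,1]$, put $s_1=0$ and $s_{t+1}=s_t+\alpha\mu(s_t)$. Let $N$ be the last index with $s_{N+1}\le T$, and put $\theta_t=x(s_t)$. For $t\le N$ define
$$w_t=-\int_0^1\dot x\big(s_t+u\alpha\mu(s_t)\big)\,du.$$
For small $\alpha$, (A.7) gives $(w_t,\nu(s_t))\in\mathcal C$. Set
$$Q_t=I+\operatorname{diag}\xi(w_t,\nu(s_t)),\qquad g_t=\mu(s_t)Q_tw_t.$$
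Then $\theta_{t+1}=\theta_t-\alpha Q_t^{-1}g_t$, and (A.9) gives $\pi_Eg_t=\mu(s_t)\nu(s_t)$. Moreover $\|g_t\|\le C_2$ and $\|g_t-g_{t'}\|\le C_2|s_t-s_{t'}|$, with $C_2$ independent of $\alpha$.

Take the triples $(\theta_t,g_t,\varphi(s_t))$ for $t\le N$, together with $(0,0,0)$. All the points lie in $E$, so the left sides of (A.6) are exactly the quantities bounded in (A.8). Thus (A.6) holds strictly for $i\ne j$ with $L=C_2^2/c_2$. This $L$ does not depend on $\alpha$. We may therefore fix $\alpha\le\eta/L$ so small that
$$\|\theta_{N+1}\|>\tfrac12\exp\big(2^{2^k}\big)\|\theta_1\|. \tag{A.10}$$

**The function $\Phi$.** Multiply each nonzero entry $g_{t,i}$, and the matching entry $(Q_t)_{ii}$, by a common factor close to $1$. This preserves the iterates, the strict inequalities (A.6), and the bounds $|(Q_t)_{ii}-1|<\zeta$. Choose the factors one at a time, in order of increasing $t$, so that the numbers $v_{t,i}$ of (3.3) with $g_{t,i}\ne0$ are pairwise distinct.

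Pick a smooth $\Phi$ with values in $[1-\zeta,1+\zeta]$ such that $\Phi(v_{t,i}^{1/p})=(Q_t)_{ii}$ at these finitely many arguments. Coordinates with $g_{t,i}=0$ do not move, whatever the value of $\Phi$.

Let $f$ interpolate the triples. The origin is a minimizer, $f(\theta_1)>f(0)$, and the algorithm produces $\theta_1,\dots,\theta_{N+1}$. Since $\operatorname{dist}(\theta_1,\mathcal X^*)\le\|\theta_1\|$, (5.1) follows from (A.10). $\square$

## B AUXILIARY LEMMAS

### B.1 PROOF OF LEMMA 1

**Lemma 1.** *Let $x_0,\dots,x_N$ be $c$-steep with anchor $z$, with all steps $\ell_k=\|x_{k+1}-x_k\|$ positive. Put $K_k=\operatorname{conv}\{z,x_k,\dots,x_N\}$. Then (A.1) holds for all $s<e\le N$.*

The proof averages over directions, as the mean-width argument of Manselli & Pucci (1991) does. In their setting every point is separated from its future by a large set of directions. Here that set can be arbitrarily small, so we enlarge it by induction on the dimension spanned by the separating normals.

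*Proof.* Projecting $x_k$ onto $K_{k+1}$ gives a unit vector $\nu_k$ with
$$\langle\nu_k,x_k-y\rangle\ge c\,\ell_k\qquad\text{for all }y\in K_{k+1}. \tag{B.1}$$
For a nonempty interval $I=\{s,\dots,e-1\}$, write
$$\ell(I)=\sum_{k\in I}\ell_k,\qquad K(I)=K_e,\qquad U(I)=\operatorname{conv}\big(\{0\}\cup\{\nu_k:k\in I\}\big).$$
Let $\Omega(I,a)$ be the compact set of those $u\in U(I)$ for which some $k\in I$ satisfies
$$\langle u,x_k-y\rangle\ge a\,\ell(I)\qquad\text{for all }y\in K(I).$$
We call such a point $x_k$ a *witness* for $u$.

Put $a_j=(c/24)^{8^j}$. Given a subspace $V$, call $I$ *$V$-flat* if $\operatorname{dist}(\nu_k,V)\le a_{\dim V}$ for all $k\in I$. Call it *$V$-full* if it is $V$-flat but is not $W$-flat for any proper subspace $W$ of $V$. No nonempty interval is $\{0\}$-flat. By taking a subspace of minimal dimension, every $V$-flat interval is $W$-full for some nonzero $W\subseteq V$.

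We claim that
$$I\text{ is }V\text{-full and }\dim V=j\quad\Longrightarrow\quad\operatorname{vol}_j\big(\pi_V\Omega(I,a_j)\big)\ge a_j. \tag{B.2}$$
The lemma follows from the claim. Every interval is $\mathbb R^d$-flat, so $\Omega(I,a_j)$ is nonempty for some $j\le d$. Its elements have norm at most $1$. A witness therefore satisfies $\operatorname{dist}(x_k,K(I))\ge a_d\,\ell(I)$, and $a_d=1/A$.

We prove (B.2) by strong induction on $j\ge1$. Let $I$ be $V$-full, and put $b=a_{j-1}$. Then $b\le1/24$ and $a_j=b^8$.

**Step 1: blocks.** Starting from the left end of $I$, repeatedly cut off the shortest initial interval that is $V$-full. At least one cut is made. Attach any remainder to the last interval cut off. Call the resulting intervals *blocks*. Every block is $V$-full.

A block $B$ consists of at most three consecutive pieces: the shortest full interval without its last index, that last index, and the remainder. The first and third pieces, when nonempty, are $V$-flat but not $V$-full. Each of them is therefore $W$-full for some proper subspace $W$ of $V$.

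Choose a piece $J$ with $\ell(J)\ge\ell(B)/3$. There is a subspace $W\subset V$ of dimension $i<j$ with
$$\operatorname{vol}_i\big(\pi_W\Omega(J,a_i)\big)\ge a_i. \tag{B.3}$$
If $J$ is a single index $k$, take $W=\{0\}$ and note that $\nu_k\in\Omega(J,a_0)$ by (B.1). Otherwise use the induction hypothesis. When $j=1$ only the first case occurs.

**Step 2: the normals of a block span a large volume.** Choose indices $k_1,\dots,k_j\in B$ successively. Suppose $W_l=\operatorname{span}(\pi_V\nu_{k_1},\dots,\pi_V\nu_{k_l})$ has dimension $l<j$. Since $B$ is not $W_l$-flat, there is $k_{l+1}\in B$ with $\operatorname{dist}(\nu_{k_{l+1}},W_l)>a_l$. Then
$$\operatorname{dist}(\pi_V\nu_{k_{l+1}},W_l)\ge a_l-a_j\ge a_l/2.$$
The set $P=\pi_VU(B)$ contains the simplex spanned by $0$ and these $j$ vectors. Hence
$$\operatorname{vol}_j(P)\ge\frac1{2^j\,j!}\prod_{l<j}a_l. \tag{B.4}$$

**Step 3: many directions separate a block from its future.** Let $u\in\Omega(J,a_i)$ have witness $x_k$, and let $y\in K(B)\subseteq K(J)$. For every $l\in B$, (B.1) gives
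$$\langle\nu_l,x_k-y\rangle\ge\langle\nu_l,x_k-x_l\rangle\ge-\ell(B).$$
So for every $w\in U(B)$,
$$\Big\langle\frac u2+\frac{a_i}{12}w,\ x_k-y\Big\rangle\ \ge\ \Big(\frac{a_i}6-\frac{a_i}{12}\Big)\ell(B)\ \ge\ \frac b{12}\,\ell(B).$$
The vector $\frac u2+\frac{a_i}{12}w$ lies in $U(B)$, because $U(B)$ is convex and contains $0$. Therefore
$$S_B:=\pi_V\Omega(B,b/12)\ \supseteq\ \tfrac12\,\pi_V\Omega(J,a_i)+\tfrac{a_i}{12}\,P.$$

Since $\operatorname{vol}_i(\pi_WP)\le2^i$, some fibre $P_0$ of $\pi_W$ in $P$ has $\operatorname{vol}_{j-i}(P_0)\ge2^{-i}\operatorname{vol}_j(P)$. Consider the set $\frac12\pi_V\Omega(J,a_i)+\frac{a_i}{12}P_0$. Its projection onto $W$ is a translate of $\frac12\pi_W\Omega(J,a_i)$. Each of its nonempty fibres contains a translate of $\frac{a_i}{12}P_0$. By Fubini's theorem, (B.3) and (B.4),
$$\operatorname{vol}_j(S_B)\ \ge\ 2^{-i}a_i\Big(\frac{a_i}{12}\Big)^{j-i}2^{-i}\operatorname{vol}_j(P)\ \ge\ \frac{a_i^{\,j-i+1}\prod_{l<j}a_l}{24^j\,j!}\ \ge\ b^5. \tag{B.5}$$
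The last inequality combines three estimates:

- $a_i^{\,j-i+1}\ge b^2$, because $j-i+1\le2\cdot8^{\,j-i-1}$;
- $\prod_{l<j}a_l\ge b^{8/7}\ge b^2$;
- $24^jj!\le24^{j^2}\le24^{8^{j-1}}\le1/b$.

**Step 4: joining blocks that share a direction.** For $u\in V$, let
$$h(u)=\sum_B\ell(B)\,\mathbf 1[u\in S_B].$$
Then $0\le h\le\ell(I)$, and $\int_Vh\ge b^5\ell(I)$ by (B.5). The function $h$ is supported in the unit ball of $V$, whose volume is less than $6$ in every dimension. Hence the set $H=\{h\ge b^5\ell(I)/12\}$ has volume at least $b^5/2\ge a_j$. It remains to show that $H\subseteq\pi_V\Omega(I,a_j)$.

Fix $u\in H$, and let $B_1,\dots,B_m$ be the blocks with $u\in S_B$, listed from left to right. For each $r$, choose $u_r\in\Omega(B_r,b/12)$ with $\pi_Vu_r=u$, and choose a witness $y_r$ for it. All of $U(I)$ lies within $a_j$ of $V$, so $\|u_r-u_m\|\le2a_j$.

For $r<m$ we have $y_{r+1}\in K(B_r)$, and therefore
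$$\langle u_m,y_r-y_{r+1}\rangle\ge\frac b{12}\,\ell(B_r)-2a_j\|y_r-y_{r+1}\|.$$
For $y\in K(I)\subseteq K(B_m)$ we have $\langle u_m,y_m-y\rangle\ge\frac b{12}\ell(B_m)$. Add these inequalities and use $\sum_{r<m}\|y_r-y_{r+1}\|\le\ell(I)$. This gives
$$\langle u_m,y_1-y\rangle\ \ge\ \frac b{12}h(u)-2a_j\ell(I)\ \ge\ \Big(\frac{b^6}{144}-2b^8\Big)\ell(I)\ \ge\ b^8\ell(I),$$
where the last step uses $b\le1/24$. Thus $u_m\in\Omega(I,a_j)$ and $\pi_Vu_m=u$. This proves (B.2). $\square$

### B.2 PROOF OF LEMMA 2

**Lemma 2.** *Let $K_0\supseteq K_1\supseteq\cdots$ be convex sets in $\mathbb R^d$ that all contain $z$, and let $x_t\in K_t$. Let $r_t\ge0$ and $c,\rho\in(0,1)$. Suppose that $\|x_{t+1}-x_t\|\le r_{t+1}$ for all $t$, and that $\operatorname{dist}(x_t,K_{t+1})\ge c\,r_{t+1}$ whenever $r_{t+1}>\rho r_t$. Then, with $c'=c(1-\rho)$,*
$$\sum_{t\ge1}r_t\le\frac{2\Lambda(d,c')}{c'}\Big(\|x_0-z\|+\frac{r_0}{1-\rho}\Big).$$

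*Proof.* Fix $N$. Let $t_1<\dots<t_m$ be the indices $t<N$ with $r_{t+1}>\rho r_t$, and put $t_{m+1}=N$. Up to time $t_1$ the numbers $r_t$ decay geometrically, so
$$\|x_{t_1}-x_0\|\le\sum_{t=1}^{t_1}r_t\le\frac{r_0}{1-\rho}.$$
For the same reason, $S_i=\sum_{t=t_i+1}^{t_{i+1}}r_t$ is at most $r_{t_i+1}/(1-\rho)$. Hence
$$c'S_i\le\operatorname{dist}(x_{t_i},K_{t_i+1})\le\|x_{t_{i+1}}-x_{t_i}\|\le S_i.$$
So the subsequence $(x_{t_i})$ is $c'$-steep with anchor $z$. Theorem 1 gives $c'\sum_iS_i\le\Lambda(d,c')\|x_{t_1}-z\|$. Add the initial part and let $N\to\infty$. $\square$

### B.3 PROOF OF LEMMA 3

A *guided curve of slope $c\in(0,1]$* is a pair of smooth maps $x,\nu:[0,T]\to\mathbb R^n$ such that $\|\dot x\|=\|\nu\|=1$, $\langle\nu,x\rangle>0$, $-\langle\nu,\dot x\rangle\ge c$, and
$$G(s,h):=\langle\nu(s),x(s)-x(s+h)\rangle>0\qquad\text{for }0<h\le T-s.$$
Its *stretch* is $\|x(T)\|/\|x(0)\|$. By Taylor's theorem and compactness, there is $\tau>0$ such that for $0\le h\le T-s$,
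$$G(s,h)\ge\tfrac c2\min(h,\tau). \tag{B.6}$$

**Lemma 3.** *Let $k\ge0$, $\delta\in(0,1)$ and $m=\lfloor64/\delta^2\rfloor+1$. In dimension $2+2k+2m$ there is a guided curve with $\|\nu+\dot x\|\le2\delta$ and stretch greater than $\frac12\exp(2^{2^k})$.*

Helices are also used by Daniilidis et al. (2019) to build long curves under a cone condition. Here they serve to increase the slope.

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, and put $\lambda=2^{2^k}$.

**A spiral.** For $\phi\in[0,1]$ let $x=e^{(\lambda+\mathrm i)\phi}-\mathrm i$ and $\nu=-\mathrm ie^{\mathrm i\phi}$. Then $\langle\nu,x\rangle=\cos\phi>0$. For $\phi'>\phi$,
$$\langle\nu(\phi),x(\phi)-x(\phi')\rangle=e^{\lambda\phi'}\sin(\phi'-\phi)>0.$$
After reparametrization by arc length, $-\langle\nu,\dot x\rangle=(1+\lambda^2)^{-1/2}$. So this is a guided curve of slope $1/(16\lambda)$. Its stretch is at least $(e^\lambda-1)/\sqrt2>e^\lambda/2$.

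**One winding.** Given a guided curve of slope $c$, take $b=\sqrt c$ and $0<\epsilon\le\tau/4$. Set
$$\tilde x=\tfrac1{\sqrt2}\big(x(s),\ \epsilon e^{\mathrm is/\epsilon}\big),\qquad \tilde\nu=\tfrac1{\sqrt2}\big(\nu(s),\ e^{\mathrm i(s/\epsilon-b)}\big).$$
The new velocity and normal are unit vectors, and $\langle\tilde\nu,\tilde x\rangle>0$. Moreover
$$2\tilde G(s,h)=G(s,h)+\epsilon\big(\cos b-\cos(b+h/\epsilon)\big).$$
For $0<h\le4\epsilon$ the last term is nonnegative, since $b\le1$. For $h\ge4\epsilon$ it is at least $-\epsilon c/2$, while $G\ge2c\epsilon$ by (B.6). So $\tilde G>0$. The derivative of $\tilde G$ in $h$ at $h=0$ is at least $\frac12\sin b\ge\sqrt c/4$.

We obtain a guided curve of slope $\sqrt c/4$. As $\epsilon\to0$, its stretch tends to that of $x$. Each winding replaces $16c$ by $\sqrt{16c}$. After $k$ windings with small enough radii, the slope is $1/32$ and the stretch still exceeds $e^\lambda/2$.

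**Aligning the normal with the motion.** Start from this last curve, with its own $\tau$. Let $0<\epsilon\le\tau$, $\epsilon_j=2^{-j}\epsilon$ and $w=\sqrt{(1-\delta^2)/m}$. Set
$$\tilde x=\Big(\delta x(s),\ \big(w\epsilon_je^{\mathrm is/\epsilon_j}\big)_{j=1}^m\Big),\qquad \tilde\nu=\Big(\delta\nu(s),\ \big(-\mathrm iwe^{\mathrm is/\epsilon_j}\big)_{j=1}^m\Big).$$
The new velocity and normal are unit vectors, and their sum has norm at most $2\delta$. We have $\langle\tilde\nu,\tilde x\rangle=\delta^2\langle\nu,x\rangle>0$, and the slope is at least $1-\delta^2$. Finally,
$$\tilde G(s,h)=\delta^2G(s,h)+w^2\sum_{j=1}^m\epsilon_j\sin(h/\epsilon_j).$$
A term of the sum can be negative only if $\epsilon_j<h/\pi$. Those $\epsilon_j$ add up to at most $\min(h,\tau)$. By (B.6), for $h>0$,
$$\tilde G(s,h)\ge\Big(\frac{\delta^2}{64}-\frac1m\Big)\min(h,\tau)>0.$$
For small $\epsilon$ the stretch still exceeds $e^\lambda/2$. $\square$

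### B.4 PROOF OF LEMMA 4

The last lemma is a standard random-subspace fact of Kashin type.

**Lemma 4.** *Let $c_1=1/1800$. There is an absolute integer $C_0$ such that, for every $n$, some $n$-dimensional subspace $E\subset\mathbb R^{C_0n}$ satisfies*
$$\sum_i|w_iy_i|\ge c_1\|w\|\,\|y\|\qquad\text{for all }w,y\in E.$$

*Proof.* Let $\Gamma$ be an $N\times n$ standard Gaussian matrix, with $N=C_0n$. We use two facts from Vershynin (2018). First, $\mathbb E\|\Gamma\|\le\sqrt N+\sqrt n$. Second, over a class of sets of VC dimension $h$, the expected largest deviation between probabilities and empirical frequencies of $N$ independent samples is $O(\sqrt{h/N})$.

The slabs $\{a:|\langle a,u\rangle|<0.1\}$ with $\|u\|=1$ form a class of VC dimension $O(n)$. Each has Gaussian measure less than $0.08$. For large $C_0$, Markov's inequality therefore gives a matrix with $\|\Gamma\|\le3\sqrt N$ such that every slab contains at most $N/4$ rows.

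For unit vectors $u,u'$, at least half of the rows lie outside both slabs. Thus
$$\sum_i|(\Gamma u)_i(\Gamma u')_i|\ge\frac N{200}\ge\frac{\|\Gamma u\|\,\|\Gamma u'\|}{1800}.$$
In particular $\Gamma$ is injective, and we take $E$ to be its range. $\square$
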